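# A Hybrid Forward-Backward Algorithm of Order-Optimal Deterministic Complexity for Convex-Valued Nonspreading Mappings without the Endpoint Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a zero of $A+B$ that is also a fixed point of a multivalued mapping $T$ in a Hilbert space, where $A$ is maximal monotone, $B$ is inverse strongly monotone, and a solution is assumed to exist. For $1/2$-nonspreading $T$ with closed convex values, we construct a hybrid algorithm that converges strongly to the solution nearest to the initial point. Neither compactness of the values nor the endpoint condition $Tp=\{p\}$ is needed. The algorithm reaches residual $\varepsilon$ within $O(\delta^2/\varepsilon^2)$ evaluations, where $\delta$ is the initial distance to the solution set. For a larger class of convex-valued mappings, defined by an inequality at the fixed points with a known parameter $\beta\in(0,1/2]$, it uses $O(\delta^2/(\beta\varepsilon^2))$ evaluations of $T$ and $O(\delta^2/\varepsilon^2)$ evaluations of $B$. In infinite dimensions these orders are optimal among deterministic methods, and no finite bound exists for $\beta=0$.

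## 1. Introduction

Let $H$ be a real Hilbert space. Many problems of optimization can be written as the inclusion

$$0\in Ax+Bx \tag{1}$$

with monotone operators $A$ and $B$. For $B=0$, the classical method is the proximal point algorithm of Martinet [1] and Rockafellar [2]. Splitting methods, such as those of Lions and Mercier [3], treat the two operators separately. Their convergence is in general only weak. Strong convergence can be obtained by projecting the initial point onto outer approximations of the solution set. This is the idea of Haugazeau's method [4, 5] and of the shrinking projection method of Takahashi, Takeuchi, and Kubota [6].

Nonspreading mappings were introduced by Kohsaka and Takahashi [7]. In 2016, Suantai et al. [8] studied a multivalued version. A multivalued mapping $T$ on a closed convex set $C$ is *$1/2$-nonspreading* if

$$2\mathcal H(Tx,Ty)^2\le d(y,Tx)^2+d(x,Ty)^2,\qquad x,y\in C, \tag{2}$$

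where $\mathcal H$ is the Hausdorff distance.

In 2018, Kaewyong et al. [9] considered the set $\Theta=\operatorname{Fix}(T)\cap(A+B)^{-1}(0)$ for maximal monotone $A$, inverse strongly monotone $B$, and compact-valued $1/2$-nonspreading $T$. Their Theorem 3 asserts that, for suitable parameters, the scheme

$$\begin{aligned}
u_n&=J^A_{r_n}(I-r_nB)x_n,\qquad y_n\in a_nx_n+(1-a_n)Tu_n,\\
D_{n+1}&=\{z\in D_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{D_{n+1}}x_0
\end{aligned} \tag{3}$$

converges strongly to a point of $\Theta$. No rate is given. The proof uses the endpoint condition, called *Condition (I)* there: $Tp=\{p\}$ for every fixed point $p$. Without this condition, (3) can lose the only solution in its first step (Example 9).

Later work includes a viscosity forward-backward method for multivalued quasi-nonexpansive and demicontractive mappings [10] and an inertial shrinking forward-backward method [11]. The usual substitute for the endpoint condition is to assume that the nearest-point mapping $x\mapsto P_{Tx}x$ is nonexpansive or quasi-nonexpansive [12, 13]. This assumption also fails in Example 9. In another direction, Bargetz et al. [14] proved convergence of successive approximations for generic nonexpansive mappings with compact convex values.

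In this paper we show that, for convex values, the endpoint condition can be removed at no cost in the order of complexity. We work with the inequality

$$\mathcal H(Tx,Tp)^2\le(1-\beta)\,d(x,Tp)^2+\beta\,d(p,Tx)^2,\qquad x\in C,\ p\in\operatorname{Fix}(T), \tag{$N_\beta$}$$

where $0\le\beta\le1/2$. Every $1/2$-nonspreading mapping satisfies $(N_{1/2})$. Suppose that $A$ and $B$ are as above, $\Theta\ne\emptyset$, and $T$ has closed convex values and satisfies $(N_\beta)$ with a known $\beta>0$. We prove the following.

1. Finitely many projections of one point $x\in C\setminus\Theta$ onto successive values of $T$, together with one forward-backward step, give a half-space that contains $\Theta$ and excludes $x$ (Lemmas 3 and 4).
2. The resulting algorithm reaches residual $\varepsilon$ with $O(\delta^2/(\beta\varepsilon^2))$ evaluations of $T$ and $O(\delta^2/\varepsilon^2)$ evaluations of $B$, where $\delta=d(x_0,\Theta)$. The constants are absolute (Theorem 5).
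3. The iterates converge strongly to $P_\Theta x_0$ if $I-T$ is demiclosed at zero. For $1/2$-nonspreading $T$ this is automatic, even when the values are unbounded (Corollary 6).
4. In infinite dimensions, no deterministic method improves the order of either count, including the factor $1/\beta$ (Theorem 7).

The algorithm also covers the setting of [9], with compact values and Condition (I). To our knowledge, the separation inequality and the resulting complexity bound without an endpoint condition are new. The outer projection argument is the standard one of [4–6]. The lower bounds use the resisting oracle technique of Nemirovski and Yudin [15], and the shift operator in Theorem 7(ii) is a variant of the chain examples used for fixed point problems; see [16].

## 2. Preliminaries

Let $C\subset H$ be nonempty, closed, and convex. The metric projection onto a nonempty closed convex set $K$ satisfies

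$$\langle x-P_Kx,z-P_Kx\rangle\le0,\qquad z\in K, \tag{4}$$

$$\|P_Kx-P_Ky\|^2+\|(I-P_K)x-(I-P_K)y\|^2\le\|x-y\|^2. \tag{5}$$

A set is *proximinal* if every point of $H$ has a nearest point in it. Nonempty compact sets are proximinal.

Let $A:H\to2^H$ be maximal monotone, with resolvents $J^A_s=(I+sA)^{-1}$. Let $B:C\to H$ be *$\alpha$-inverse strongly monotone*, that is, $\alpha>0$ and

$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,\qquad x,y\in C.$$

Put $G_s=J_s^A(I-sB):C\to H$. Then $\operatorname{Fix}(G_s)=(A+B)^{-1}(0)$, and $G_s$ is nonexpansive for $0<s\le2\alpha$. For such $s$, Browder's demiclosedness principle says that $x_n\rightharpoonup x$ and $x_n-G_sx_n\to0$ imply $x=G_sx$; see [17].

We also use the standard inequality

$$\|x-G_rx\|\le\|x-G_sx\|,\qquad 0<r\le s. \tag{6}$$

To see it, put $e=x-G_rx$ and $e'=x-G_sx$. Monotonicity of $A$ gives $\langle e/r-e'/s,e'-e\rangle\ge0$. Hence $(\|e\|-\|e'\|)(\|e\|/r-\|e'\|/s)\le0$, which rules out $\|e\|>\|e'\|$.

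Throughout, $T$ assigns to each $x\in C$ a nonempty closed subset $Tx$ of $C$, and $\operatorname{Fix}(T)=\{p:p\in Tp\}$. We write

$$\mathcal H(S,K)=\max\Big\{\sup_{s\in S}d(s,K),\ \sup_{q\in K}d(q,S)\Big\}\in[0,\infty].$$

The mapping $T$ is *quasi-nonexpansive* if $\mathcal H(Tx,Tp)\le\|x-p\|$ for all $x\in C$ and $p\in\operatorname{Fix}(T)$. For single-valued mappings, every condition $(N_\beta)$ is equivalent to this property. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$.

The first lemma is the geometric basis of the paper. It says that if $Ty$ is not much closer to $Tp$ than $y$ is, then $Ty$ is almost a translate of $Tp$.

**Lemma 1.** *Let $T$ satisfy $(N_\beta)$. Let $p\in\operatorname{Fix}(T)$ and $y\in C$, and put $K=Tp$, $S=Ty$, and $h=\mathcal H(S,K)$.*

*(i) We have $h\le d(y,K)$, and $Tq=K$ for every $q\in K$.*

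*(ii) If $\beta>0$ and $S,K$ are convex, then any $w,w'\in S-K$ of norm at most $h$ satisfy*

$$\|w-w'\|^2\le\frac{4(1-\beta)}{\beta}\big(d(y,K)^2-h^2\big). \tag{7}$$

*Proof.* By $(N_\beta)$, $h$ is finite. Since $d(p,S)\le h$, we get $h\le d(y,K)$. Taking $y=q\in K$ gives $Tq=K$.

For (ii), write $w=s-k$ and $w'=s'-k'$ with $s,s'\in S$ and $k,k'\in K$. By (i), $q=(k+k')/2$ is a fixed point with $Tq=K$. Since $(s+s')/2\in S$, the parallelogram law gives

$$d(q,S)^2\le\Big\|\frac{w+w'}2\Big\|^2\le h^2-\frac14\|w-w'\|^2.$$

Substituting this into $(N_\beta)$ for the pair $y,q$ yields (7). □

Suantai et al. [8] proved that $I-T$ is demiclosed at zero when $T$ is $1/2$-nonspreading with compact values; see also [9, Lemma 2]. Convexity can replace compactness.

**Lemma 2.** *If $T$ is $1/2$-nonspreading with closed convex values and $\operatorname{Fix}(T)\ne\emptyset$, then $I-T$ is demiclosed at zero.*

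*Proof.* Let $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$. Fix $p\in\operatorname{Fix}(T)$ and put

$$K=Tp,\quad Q=I-P_K,\quad S=Tx,\quad S_n=Tx_n,\quad h_n=\mathcal H(S_n,K).$$

The sequence $\{x_n\}$ is bounded, and $h_n\le d(x_n,K)\le h_n+d(x_n,S_n)$. Therefore

$$\epsilon_n:=2\big(d(x_n,K)^2-h_n^2\big)^{1/2}\to0.$$

Let $z_n=P_{S_n}x_n$ and $w_n=Qz_n$. Passing to a subsequence, assume that $w_n\rightharpoonup w$ and $\|w_n-w\|\to\ell$. Then $P_Kz_n=z_n-w_n\rightharpoonup q:=x-w$, so $q\in K$. Put $t_n=P_{S_n}q$. Lemma 1(ii) with $\beta=1/2$ gives

$$\|t_n-q-w_n\|\le\epsilon_n,\qquad \|Qt-w_n\|\le\epsilon_n\quad(t\in S_n). \tag{8}$$

In particular, $\limsup d(x,S_n)\le\ell$.

The numbers $b_n=\mathcal H(S,S_n)\le\mathcal H(S,K)+h_n$ are bounded, and (2) gives

$$2b_n^2\le d(x,S_n)^2+\big(b_n+d(x_n,S_n)\big)^2.$$

Hence $\limsup b_n\le\ell$. For $s\in S$, nonexpansiveness of $Q$ and (8) give $\|Qs-w_n\|\le b_n+\epsilon_n$. On the other hand, $\|Qs-w_n\|^2\to\|Qs-w\|^2+\ell^2$. Thus $Qs=w$ for every $s\in S$.

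Finally, let $s_n=P_St_n$. By (5),

$$\|P_Ks_n-P_Kt_n\|^2\le b_n^2-\|w-Qt_n\|^2.$$

By (8), $\|w-Qt_n\|\to\ell$ and $\|P_Kt_n-q\|\le2\epsilon_n$. It follows that $s_n=P_Ks_n+w\to q+w=x$. Since $S$ is closed, $x\in Tx$. □

## 3. Main Results

Up to Corollary 6, $A$ is maximal monotone, $B:C\to H$ is $\alpha$-inverse strongly monotone, and

$$\Theta=\operatorname{Fix}(T)\cap(A+B)^{-1}(0)\ne\emptyset.$$

We assume one of the following conditions and define an integer $L$ accordingly.

- **(T1)** $T$ has closed convex values and satisfies $(N_\beta)$ with $0<\beta\le1/2$. Put $L=\lceil16(1-\beta)/\beta\rceil$, so that $L\le16/\beta$.
- **(T2)** $T$ is quasi-nonexpansive, has proximinal values, and satisfies Condition (I). Put $L=16$.

In both cases,

$$\mathcal H(Ty,Tp)\le d(y,Tp),\qquad y\in C,\ p\in\operatorname{Fix}(T). \tag{9}$$

Fix $r\in(0,2\alpha]$. The *residual*

$$\rho(x)=\max\{d(x,Tx),\ \|x-G_rx\|\}$$

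vanishes exactly on $\Theta$.

**The inner loop.** Let $x\in C$ and $u=G_sx$ with $s\in[r,2\alpha]$. Put $y_0=x$, and let $y_k$ be a point of $Ty_{k-1}$ nearest to $x$. Thus the set changes at each step, while the projected point is always $x$. For $k\ge0$, put

$$d_k=\|x-y_k\|,\qquad c_k=d_k^2+\|x-u\|^2.$$

For $k\ge1$, put

$$E_k=\sum_{j=1}^kc_j,\qquad F_k=\sum_{j=1}^k(k+1-j)c_j,\qquad g_k=\sum_{j=1}^k(k+1-j)(2x-y_j-u). \tag{10}$$

Note that $F_k=E_1+\dots+E_k$. Stop at the first $N\ge1$ with $F_N\ge LE_N$, and define

$$W(x,u)=\{z\in H:\ 4\langle g_N,x-z\rangle\ge F_N\}. \tag{11}$$

**Lemma 3.** *For every $p\in\Theta$ and $k\ge1$,*

$$2\langle g_k,x-p\rangle\ge F_k-\frac L2E_k. \tag{12}$$

*Proof.* Put $K=Tp$, $S_j=Ty_{j-1}$, and $h_j=\mathcal H(S_j,K)$. By (9),

$$d(y_j,K)\le h_j\le d(y_{j-1},K). \tag{13}$$

Define $\eta_j\ge0$ by $\eta_j^2=d(y_{j-1},K)^2-d(y_j,K)^2$, and let $q_j=P_Ky_j$. Since $\|x-q_j\|\ge d(x,K)$,

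$$2\langle x-y_j,x-q_j\rangle=d_j^2+\|x-q_j\|^2-\|y_j-q_j\|^2\ge d_j^2+\sum_{i=1}^j\eta_i^2. \tag{14}$$

We claim that

$$2\langle x-y_j,p-q_j\rangle\le\sqrt L\,d_j\eta_j. \tag{15}$$

Under (T2), this holds because $q_j=p$. Under (T1), put $s_j=P_{S_j}p$, $w=y_j-q_j$, and $w'=s_j-p$. Both $w$ and $w'$ belong to $S_j-K$ and have norm at most $h_j$. By (7) and (13), $2\|w-w'\|\le\sqrt L\,\eta_j$. Moreover,

$$p-q_j=(s_j-y_j)+(w-w'),$$

and $\langle x-y_j,s_j-y_j\rangle\le0$ by (4). This proves (15).

Since $\|u-p\|\le\|x-p\|$, we also have $2\langle x-u,x-p\rangle\ge\|x-u\|^2$. Combining this with (14) and (15), we obtain

$$2\langle 2x-y_j-u,x-p\rangle\ge c_j+\sum_{i=1}^j\eta_i^2-\sqrt L\,d_j\eta_j.$$

Multiply by $\mu_j=k+1-j$ and sum over $j\le k$. Because $\sum_{j=i}^k\mu_j=\mu_i(\mu_i+1)/2\ge\mu_i^2/2$,

$$2\langle g_k,x-p\rangle\ge F_k+\sum_{j=1}^k\Big(\frac12\mu_j^2\eta_j^2-\sqrt L\,d_j\mu_j\eta_j\Big)\ge F_k-\frac L2\sum_{j=1}^kd_j^2.$$

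Since $d_j^2\le c_j$, (12) follows. □

The next lemma shows that a long inner loop produces a correspondingly deep cut. For $k\ge1$, put

$$\sigma_k=\Big(\frac{c_{k-1}+c_k}2\Big)^{1/2},\qquad \tau_k=\min_{1\le j\le k}\sigma_j.$$

**Lemma 4.** *The inner loop terminates, and $\Theta\subset W(x,u)$. If $x\notin\Theta$, then $x\notin W(x,u)$. Moreover:*

*(i) $\rho(y_{k-1})\le3\sigma_k$ and $\|x-y_{k-1}\|\le\sqrt2\,\sigma_k$ for $k\ge1$;*

*(ii) $k\tau_k^2\le32L\|x-p\|^2$ for $1\le k\le N$ and $p\in\Theta$;*

*(iii) $\tau_N^2\le32\|x-z\|^2$ and $N\tau_N^2\le128L\|x-z\|^2$ for $z\in W(x,u)$.*

*Proof.* Let $p\in\Theta$. In the notation of the preceding proof, (13) gives $d_j\le d(x,K)+h_j\le2\|x-p\|$. Also $\|x-u\|\le2\|x-p\|$. Hence

$$F_k\le4k(k+1)\|x-p\|^2. \tag{16}$$

If the stopping test fails at $k$, then $E_{k+1}\ge E_k>F_k/L$, so

$$F_{k+1}\ge(1+1/L)F_k. \tag{17}$$

If $c_1=0$, then $x\in\Theta$ and $N=1$. If $c_1>0$, then (16) prevents (17) from holding for all $k$. So $N$ is finite, and $F_N>0$ gives $x\notin W(x,u)$. In either case, (12) and $F_N\ge LE_N$ give $\Theta\subset W(x,u)$.

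(i) We have $d_{k-1}\le\sqrt2\,\sigma_k$ and $d(y_{k-1},Ty_{k-1})\le d_{k-1}+d_k\le2\sigma_k$. By (6), nonexpansiveness of $G_r$, and the Cauchy–Schwarz inequality,

$$\|y_{k-1}-G_ry_{k-1}\|\le\|x-u\|+2d_{k-1}\le3\Big(\|x-u\|^2+\frac12d_{k-1}^2\Big)^{1/2}\le3\sigma_k.$$

(ii) Since $c_0\le c_j$, we have $E_j\ge\sum_{i=1}^j\sigma_i^2\ge j\tau_j^2$. Therefore

$$F_k\ge\frac{k(k+1)}2\tau_k^2. \tag{18}$$

We claim that also

$$F_k\ge\frac{k^2(k+1)}{8L}\tau_k^2,\qquad 1\le k\le N. \tag{19}$$

For $k\le4L$, this follows from (18). For $4L<k\le N$, it follows by induction from (17), because $\tau_{k-1}\ge\tau_k$ and

$$(1+1/L)(k-1)^2\ge(k-1)^2+4(k-1)\ge k(k+1).$$

Now (16) and (19) give (ii).

(iii) Since $\|2x-y_j-u\|^2\le2c_j$, the Cauchy–Schwarz inequality gives $\|g_N\|^2\le N(N+1)F_N$. For $z\in W(x,u)$ we have $F_N\le4\|g_N\|\|x-z\|$, and so

$$F_N\le16N(N+1)\|x-z\|^2.$$

Combine this with (18) and (19). □

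**Theorem 5.** *Let $A$ be maximal monotone, let $B:C\to H$ be $\alpha$-inverse strongly monotone, let $T$ satisfy (T1) or (T2), and assume that $\Theta\ne\emptyset$. Let $0<r\le r_n\le2\alpha$, $x_0\in C$, and $D_0=C$. Define*

$$\begin{aligned}
u_n&=J^A_{r_n}(I-r_nB)x_n,\\
Q_n&=\{z\in C:\langle x_0-x_n,z-x_n\rangle\le0\},\\
D_{n+1}&=D_n'\cap W(x_n,u_n),\\
x_{n+1}&=P_{D_{n+1}}x_0,
\end{aligned} \tag{20}$$

*where at each step $D_n'$ may be taken to be either $D_n$ or $Q_n$. Then $\Theta$ is closed and convex, and $\{x_n\}$ is well defined. With $\delta=d(x_0,\Theta)$, the following hold.*

*(a) Let $\varepsilon>0$, and interrupt the computation the first time that $3\sigma_k\le\varepsilon$ in an inner loop. Then $\rho(y_{k-1})\le\varepsilon$. This happens after at most*

$$1+1152L\,\delta^2/\varepsilon^2$$

*evaluations of $T$, each consisting of one nearest-point computation, and at most*

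$$1+288\,\delta^2/\varepsilon^2$$

*evaluations each of $B$ and of a resolvent of $A$.*

*(b) If $I-T$ is demiclosed at zero, then the uninterrupted sequence $\{x_n\}$ converges strongly to $P_\Theta x_0$.*

*Proof.* We divide the proof into four steps.

*Step I. The sequence is well defined.* By Lemma 4,

$$\Theta=C\cap\bigcap_{x\in C}W(x,G_rx),$$

so $\Theta$ is closed and convex. Suppose that $D_n$ is closed and convex, $\Theta\subset D_n\subset C$, and $x_n=P_{D_n}x_0$, as is the case for $n=0$. Then $D_n\subset Q_n$ by (4). By Lemma 4, $D_{n+1}$ is a closed convex set with $\Theta\subset D_{n+1}\subset Q_n$. This completes the induction.

*Step II. The increments are square summable.* Put $x^*=P_\Theta x_0$. Every $z\in Q_n$ satisfies

$$\|z-x_n\|^2+\|x_n-x_0\|^2\le\|z-x_0\|^2. \tag{21}$$

Use this with $x_{i+1}\in Q_i$ for $i<n$, and with $x^*\in Q_n$. Summing gives

$$\sum_{i<n}\|x_{i+1}-x_i\|^2+\|x_n-x^*\|^2\le\delta^2. \tag{22}$$

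*Step III. Proof of (a).* The residual bound is Lemma 4(i). Let $N_i$ be the length of the inner loop at $x_i$. Suppose that no interruption occurs in the loops at $x_0,\dots,x_{n-1}$ or in the first $k$ steps of the loop at $x_n$, where $0\le k\le N_n$. Then every $\sigma_j$ computed so far exceeds $\varepsilon/3$.

Apply Lemma 4(iii) to each completed loop with $z=x_{i+1}$. If $k\ge1$, apply Lemma 4(ii) to the last loop with $p=x^*$. By (22),

$$(N_0+\dots+N_{n-1}+k)\frac{\varepsilon^2}9\le128L\delta^2,\qquad n\frac{\varepsilon^2}9\le32\delta^2.$$

Hence an interruption occurs. Counting the step at which it occurs gives the two bounds.

*Step IV. Proof of (b).* By (22), $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$. In the loop at $x_n$, choose $k\le N_n$ that minimizes $\sigma_k$, and put $v_n=y_{k-1}$. By Lemma 4(i) and (iii),

$$\rho(v_n)\to0,\qquad v_n-x_n\to0.$$

Let $\bar x$ be a weak cluster point of $\{x_n\}$, and hence of $\{v_n\}$. Demiclosedness of $I-T$ and of $I-G_r$ gives $\bar x\in\Theta$. By (21), $\|x_n-x_0\|\le\delta$, so $\|\bar x-x_0\|\le\delta$ and $\bar x=x^*$. Thus $x_n\rightharpoonup x^*$, and $\liminf\|x_n-x_0\|\ge\delta$. Using (21) again,

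$$\|x_n-x^*\|^2\le\delta^2-\|x_n-x_0\|^2\to0.\qquad\square$$

The choice $D_n'=D_n$ gives a shrinking projection method, as in (3). With $D_n'=Q_n$, each outer step projects onto the intersection of $C$ with only two half-spaces.

**Corollary 6.** *Let $A$, $B$, and $\{r_n\}$ be as in Theorem 5. Let $T$ be $1/2$-nonspreading and $\Theta\ne\emptyset$. Assume either that $T$ has closed convex values, or that $T$ has compact values and satisfies Condition (I). Then (20) with $L=16$ converges strongly to $P_\Theta x_0$, and the bounds of Theorem 5(a) hold.*

*Proof.* In the first case, (T1) holds with $\beta=1/2$, and Lemma 2 gives demiclosedness. In the second case, Lemma 1(i) gives (T2), and demiclosedness is the result of [8] quoted before Lemma 2. □

The second case contains the setting of [9, Theorem 3] with the Condition (I) used in its proof. The domain of $A$ need not lie in $C$.

We turn to lower bounds. Let $H$ be separable and infinite dimensional, and take $C=H$, $A=0$, $\alpha=r=1$, and $x_0=0$. Then

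$$\rho(x)=\max\{d(x,Tx),\|Bx\|\}.$$

A *deterministic method* chooses each evaluation point, and finally its output, as a function of the previous answers. We allow an evaluation of $T$ at $x$ to reveal the whole set $Tx$.

**Theorem 7.** *In this setting, let $m$ be a positive integer.*

*(i) Let $0\le\beta\le1/2$, $0<\varepsilon\le1/6$, and $72\beta\varepsilon^2m\le1$. For every deterministic method that makes fewer than $m$ evaluations of $T$, there is a problem with $d(0,\Theta)\le2$ on which its output has residual greater than $\varepsilon$. In this problem, $T$ has bounded closed convex values and satisfies $(N_\beta)$, and $I-T$ is demiclosed at zero.*

*(ii) For every deterministic method that makes fewer than $m$ evaluations of $T$, there is a problem with single-valued $1/2$-nonspreading $T$ and $d(0,\Theta)=1$ on which its output has residual at least $1/(3\sqrt m)$. The same holds for methods that make fewer than $m$ evaluations of $B$.*

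*Proof.* (i) Write $H=\ell^2\oplus\mathbb R\oplus\ell^2$ and $x=(a,t,b)$. Put $s=3\varepsilon$, $\kappa=s^2\le1/4$, and

$$B(a,t,b)=(0,t-s,0),\qquad \Sigma=\Big\{a\in\ell^2:\ a_l\ge0\text{ for all }l,\ \sum_la_l\le1\Big\}.$$

The operator $B$ is $1$-inverse strongly monotone and may be known to the method.

Treat the output as one more evaluation point, and answer a repeated point as before. After adding points if necessary, we have $m$ distinct points $x^i=(a^i,t^i,b^i)$. When $x^i$ is presented, choose a unit vector $f_i\in\ell^2$ orthogonal to $b^i,f_1,\dots,f_{i-1}$, and answer

$$S_i=\Sigma\times\{0\}\times\{b^i+m^{-1/2}f_i\}.$$

At the end, choose a unit vector $f_*$ orthogonal to all $b^i$ and $f_i$, and an index $j$ with $|a^i_j|\le1/(8m)$ for all $i$. Let $e_j$ be the $j$th unit vector of $\ell^2$, and put

$$v=f_*+m^{-1/2}\sum_{i=1}^mf_i,\qquad K=\{(a+\kappa e_j,\ sa_j,\ v-\kappa a_jf_*):a\in\Sigma\}.$$

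The set $K$ is bounded, closed, and convex. Define $Tx^i=S_i$, and $Tx=K$ at all other points. This mapping agrees with all the answers.

We have $d(x^i,S_i)\ge m^{-1/2}$, and comparison of the $f_*$-components shows that $x^i\notin K$. Hence $\operatorname{Fix}(T)=K$. A sequence with $d(x_n,Tx_n)\to0$ eventually avoids the points $x^i$. Since $K$ is weakly closed, $I-T$ is demiclosed at zero. The only solution is the point of $K$ corresponding to $a=e_j$, and its squared norm is $3+2\kappa^2+s^2\le4$.

Condition $(N_\beta)$ needs checking only at the points $x^i$. Put $\omega=\|b^i+m^{-1/2}f_i-v\|^2-1$. Since $b^i\perp f_i$, we have $\|b^i-v\|^2=1+\omega+1/m$. Below, $\lambda=a_j$ ranges over $[0,1]$. Pairing the points of $S_i$ and $K$ that have the same parameter $a$ gives

$$\mathcal H(S_i,K)^2\le\max_\lambda\big[\kappa^2+\kappa\lambda^2+(1-\kappa\lambda)^2\big]+\omega=1+\kappa^2+\omega.$$

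For $q\in K$, the third component alone gives

$$d(q,S_i)^2\ge(1-\kappa)^2+\omega=1+\kappa^2+\omega-2\kappa.$$

Using $(\lambda+\kappa)^2+(1-\kappa\lambda)^2=(1+\kappa^2)(1+\lambda^2)$ and $\lambda+\kappa\le2$, we also get

$$\begin{aligned}
d(x^i,K)^2&\ge\min_\lambda\big[(\lambda+\kappa-a^i_j)^2+(1-\kappa\lambda)^2\big]+\omega+\frac1m\\
&\ge1+\kappa^2+\omega+\frac1m-4|a^i_j|\ \ge\ 1+\kappa^2+\omega+\frac1{2m}.
\end{aligned}$$

Consequently,

$$(1-\beta)d(x^i,K)^2+\beta d(q,S_i)^2-\mathcal H(S_i,K)^2\ge\frac1{4m}-18\beta\varepsilon^2\ge0.$$

Finally, the output is one of the points $x^i$, and $\rho(x^i)\ge\max\{|t^i|,|t^i-s|\}\ge s/2>\varepsilon$.

(ii) Fix a unit vector $f_0$. For orthonormal $f_0,\dots,f_m$, define

$$Vx=\sum_{l=1}^{m-1}\langle x,f_l\rangle f_{l+1}+\langle x,f_m\rangle f_0,\qquad Ux=Vx+m^{-1/2}(f_1-f_0).$$

The linear operator $V$ is nilpotent and $\|V\|\le1$. Thus $U$ is nonexpansive, and its only fixed point is the unit vector $p=m^{-1/2}\sum_{l=1}^mf_l$. Take

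$$T=(I+U)/2,\qquad Bx=\langle x,f_0\rangle f_0.$$

Then $\Theta=\{p\}$. The mapping $T$ is firmly nonexpansive, and hence satisfies (2); see [7].

Let $x^1,\dots,x^{m-1}$ be the evaluation points, with dummy points added if necessary, and let $x^m$ be the output. After $x^i$ is presented, choose the unit vector $f_i$ orthogonal to $x^1,\dots,x^i$ and to $f_0,\dots,f_{i-1}$. Then $x^i\perp f_l$ for all $l\ge i$. So $Ux^i$ depends only on vectors that have already been chosen, and the answers are consistent.

With $t=\langle x^m,f_0\rangle$, we have $\langle x^m-Ux^m,f_0\rangle=t+m^{-1/2}$. Therefore

$$\rho(x^m)\ge\max\Big\{\frac12|t+m^{-1/2}|,\ |t|\Big\}\ge\frac1{3\sqrt m}.$$

For evaluations of $B$, take instead $B=(I-U)/2$ and $Tx=x-\langle x,f_0\rangle f_0$. Both mappings are firmly nonexpansive, and $\Theta$ and $\rho$ are unchanged. The same argument applies. □

Rescaling Theorem 7 shows that the counts for $T$ and $B$ in Theorem 5(a) have optimal order over problems with $d(x_0,\Theta)\le\delta$, when $\varepsilon/\delta$ is small. This holds for each class (T1), uniformly in $\beta$, and for the nonspreading classes of Corollary 6. When $\beta=0$, the integer $m$ in part (i) is arbitrary, so no finite bound is possible.

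## 4. Examples and Convergence Analysis

**Example 8** (an unknown convex set given with relative error). Let $K\subset C$ be nonempty, closed, and convex, and let $0\le c<1$. Suppose that $T$ has closed convex values and

$$\mathcal H(Tx,K)\le c\,d(x,K),\qquad x\in C.$$

Then $Tp=K$ for $p\in K$, and $d(x,Tx)\ge(1-c)d(x,K)$. Hence $\operatorname{Fix}(T)=K$ and $I-T$ is demiclosed at zero. Condition (T1) holds with $\beta=\min\{1/2,1-c^2\}$, so Theorem 5 applies whenever $K$ contains a zero of $A+B$. Condition (I) holds only if $K$ is a single point.

**Example 9** (comparison with (3)). Let $C=H=\mathbb R^2$, $A=0$, $B(z_1,z_2)=(0,z_2)$, and $x_0=0$. Let $K$ be the segment from $(0,-2)$ to $(2,0)$, and let $S$ be the segment from $(0,-1)$ to $(2,-1)$. Define

$$T0=S,\qquad Tx=K\quad(x\ne0).$$

Since $2\mathcal H(S,K)^2\le2=d(0,K)^2$, the mapping $T$ is $1/2$-nonspreading. Its values are compact and convex, and $\Theta=\{(2,0)\}$.

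The point of $T0$ nearest to $0$ is $(0,-1)$, which is farther from $(2,0)$ than $0$ is. So the nearest-point mapping is not quasi-nonexpansive. With this selection, (3) gives $u_0=0$ and

$$D_1=\{z:z_2\le-(1-a_0)/2\}.$$

For every $a_0\in(0,1)$, this closed set misses $\Theta$, so (3) cannot converge to a solution. Condition (I) is therefore needed in the statement of [9, Theorem 3].

In (20), the first inner loop gives $y_1=(0,-1)$ and $y_k=(1,-1)$ for $k\ge2$. Thus $E_k=2k-1$ and $F_k=k^2$. With $L=16$, the loop stops at $N=32$, where $g_N=(-496,528)$, and

$$W(0,0)=\{z:31z_1-33z_2\ge16\}.$$

This half-plane contains all of $K$ and excludes $x_0$. By Corollary 6, $x_n\to(2,0)$.

**Example 10** (compactness cannot replace convexity in the complexity bound). Let $C$ be the closed unit ball of $\mathbb R^M$, $A=0$, $r=1$, and $Tx=\{e_1,\dots,e_M\}$ for all $x$. This constant mapping is $1/2$-nonspreading. For an unknown index $i$, let

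$$Bx=\sum_{j\ne i}\max\{x_j-3/4,\,0\}\,e_j.$$

Then $B$ is $1$-inverse strongly monotone and $\Theta=\{e_i\}$.

A point with residual less than $1/8$ lies within $1/8$ of $e_i$, and so determines $i$. At most one coordinate of a point of $C$ exceeds $3/4$, so each evaluation of $B$ tests at most one index. A deterministic method therefore needs at least $M-1$ evaluations in the worst case, although $d(0,\Theta)=1$. Thus, when both convexity and Condition (I) are dropped, no bound independent of the dimension is possible.
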